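# Quadratic optimization over a single quadratic constraint with interval data: tractable patterns and sharp approximation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a non-convex quadratic form subject to one homogeneous quadratic constraint that must hold for every matrix with entries in given intervals. The nominal matrix is positive definite, and the uncertainty changes the constraint form by at most a fixed fraction $\rho$. We determine the complexity of this problem for every subgraph-closed class of patterns of uncertain entries. Three cases occur. The problem is polynomially solvable; or it is NP-hard but has a fully polynomial approximation scheme; or its approximation threshold is exactly $1+\rho$, unless P = NP. The ratio $1+\rho$ is obtained by ignoring the uncertainty and shrinking the nominal solution. The third case occurs precisely when the patterns contain arbitrarily large matchings. For diagonal nominal matrices the threshold drops to $1+2\rho/\pi$, and it is attained by a semidefinite bound. If a linear term is allowed in the objective, then only finite pattern classes admit a fully polynomial scheme, unless P = NP.

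**Keywords** Robust optimization · Non-convex quadratic programming · Interval matrices · Theorems of the alternative · Hardness of approximation

**Mathematics Subject Classification** 90C20 · 90C17 · 90C26 · 90C60

## 1 Introduction

Consider the quadratic program

$$\min_{x\in\mathbb R^n}\ x^TAx+2a^Tx\quad\text{s.t.}\quad x^TBx\le1\quad\forall B\in\mathcal V, \tag{QP}$$

in which $A$ is symmetric and possibly indefinite, and each entry of the symmetric matrix $B$ is known only to lie in an interval:

$$\mathcal V=\{B=B^T:\ |B_{ij}-(B_0)_{ij}|\le\Delta_{ij}\ \text{ for all } i,j\}.$$

We write (HP) for the homogeneous problem, where $a=0$. If $\Delta=0$ and $B_0$ is positive definite, (QP) is the trust-region subproblem. The S-lemma then characterizes its solutions, and they can be computed in polynomial time [23]. A basic question of robust optimization [2] is how much of this survives uncertainty.

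Jeyakumar and Li [15] treated a constraint matrix that depends on one interval parameter. Assuming that a certain joint range is convex, they showed that a single scenario certifies robust optimality. They also treated diagonal problems with one interval for each coefficient. Later work has examined the convexity assumption and the non-homogeneous case [11,14]. Here we allow any number of uncertain entries and make no assumption on joint ranges. We ask which arrangements of these entries keep the problem tractable, and what can be guaranteed for the others.

Two features of the uncertainty decide the answer. The *pattern* is the graph whose edges are the uncertain off-diagonal positions. The uncertainty has *level at most $\rho$* if $B_0\succ0$ and

$$(1-\rho)B_0\preceq B\preceq(1+\rho)B_0\quad\forall B\in\mathcal V .$$

For instance, one uncertain row, with its mirror column, has a star as its pattern. One uncertain off-diagonal entry in each row gives a matching. At level $\rho$, dividing a nominal solution by $\sqrt{1+\rho}$ always gives a robust feasible point whose value is within a factor $1+\rho$ of the optimum.

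The paper has three main results. Each holds for every fixed rational level $\rho>0$, however small.

First, we classify (HP) over all subgraph-closed classes of patterns (Theorem 4.1).

| Class of patterns | Complexity of (HP) |
|---|---|
| Stars, with finitely many exceptions | Polynomial time |
| Any other class with bounded matching number | NP-hard, with a fully polynomial approximation scheme |
| Unbounded matching number | Every fixed ratio above $1+\rho$ is attainable; every fixed ratio below it is NP-hard |

Thus a whole uncertain row is harmless, while one further uncertain entry causes NP-hardness. With one uncertain entry in each row, no polynomial algorithm guarantees a better constant than the shrunken nominal solution, unless P = NP. This is so even for $A=-I$.

Second, we prove an approximate robust theorem of the alternative that needs no convexity hypothesis and has the optimal constant $2/\pi$ (Theorem 3.1). When $B_0$ is diagonal, the best single-scenario bound for (HP) is within a factor $1+2\rho/\pi$ of the robust value. For unbounded matchings and general $A$, every smaller constant is NP-hard to achieve (Theorem 4.2).

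Third, we show that a linear term in the objective destroys the special status of stars. Problem (QP) is polynomially solvable for finite pattern classes, and has no fully polynomial scheme for any infinite class unless P = NP (Theorem 5.1).

To our knowledge, neither the classification nor the two thresholds were known. The classical hardness results for interval matrices concern testing positive definiteness in all scenarios [3,26], whereas robust feasibility in (QP) is given by a closed formula. The approximation ratio of [20] for intersections of ellipsoids grows with the number of ellipsoids. Equal radii lead to problems close to sparse principal component analysis [7], for which the arbitrary-constant hardness in [6] assumes the small-set expansion hypothesis. Recent complexity classifications concern box constraints [8] and robust linear programs [24].

Several of our tools have known sources. The Gaussian rounding follows [3,21], and the net argument is in the spirit of [27]. The reduction for a star plus an edge adapts Matsui's encoding [18]; see also [22]. Combining Label Cover with a gadget that separates coordinate vectors from spread vectors follows [5,13]. The additional difficulty here is that every vector must be penalized, including vectors concentrated on a few blocks. Lemma 3.1 deals with this.

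Section 2 collects notation and quoted results. Section 3 studies the solvability of an interval quadratic inequality. Sections 4 and 5 treat (HP) and (QP), respectively.

## 2 Preliminaries on interval quadratic forms

Let $S^n$ be the space of symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $|x|$ for the entrywise absolute value, and $[R]=\{1,\dots,R\}$. The radius matrix $\Delta\in S^n$ has non-negative entries. Put

$$\Phi_\Delta(x)=|x|^T\Delta|x|,\qquad f(x)=\max_{B\in\mathcal V}x^TBx=x^TB_0x+\Phi_\Delta(x).$$

For $B_0\succ0$, the level is at most $\rho$ exactly when $\Phi_\Delta(x)\le\rho\,x^TB_0x$ for all $x$. We treat this bound as a promise about the input.

The pattern has an edge $\{i,j\}$ whenever $i\ne j$ and $\Delta_{ij}>0$. Diagonal uncertainty is always allowed. Graphs are taken up to isomorphism, with isolated vertices deleted. A *star* is a graph, possibly empty, whose edges share a vertex. The *matching number* is the largest number of disjoint edges. A *pattern class* is a family of graphs closed under taking subgraphs. For a perfect matching with unit radii, $\Phi_\Delta$ is

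$$\Theta(\xi)=2|\xi_1\xi_2|+2|\xi_3\xi_4|+\cdots .$$

The *gain* of $x$ is $-x^TAx-2a^Tx$. Let $v\ge0$ be the largest gain of a robust feasible point, and $v_0$ the largest gain when $\Delta$ is replaced by $0$. An *$\alpha$-solution* is a robust feasible point with gain at least $v/\alpha$. To *approximate $v$ within $\alpha$* is to compute a number in $[v/\alpha,v]$. A fully polynomial approximation scheme (FPTAS) computes a $(1+\varepsilon)$-solution in time polynomial in the input size and $1/\varepsilon$.

All data are rational, and running times refer to the bit model. A non-zero $v_0$ lies between $2^{-p}$ and $2^p$, with $p$ polynomial in the input size. Square roots used to rescale vectors can therefore be rounded with a loss that we absorb in $\varepsilon$.

**Lemma 2.1** (Shrinking the nominal solution) *At level at most $\rho$ we have $v_0/(1+\rho)\le v\le v_0$. If $x$ is an $\alpha$-solution of the nominal problem, then one of $\pm x/\sqrt{1+\rho}$ is an $\alpha(1+\rho)$-solution of (QP).*

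*Proof* Clearly $v\le v_0$. Changing the sign of $x$ if necessary, we may assume $a^Tx\le0$ without decreasing the gain. With $\theta=(1+\rho)^{-1/2}$ we have $f(\theta x)\le1$, and the gain of $\theta x$ is at least $\theta^2$ times that of $x$. □

The next estimate lets us replace linear forms by new variables.

**Lemma 2.2** *For all $\xi,\xi'$,*

$$|\Phi_\Delta(\xi)-\Phi_\Delta(\xi')|\le\|\Delta\|\,\|\xi-\xi'\|\,(\|\xi\|+\|\xi'\|).\tag{2.1}$$

*Consequently, if $L$ is a matrix, $\eta>0$ and $K\ge\|\Delta\|+\|\Delta\|^2\|L\|^2/\eta$, then*

$$\Phi_\Delta(\xi)+K\|\xi-Lx\|^2+\eta\|x\|^2\ge\Phi_\Delta(Lx)\quad\text{for all }x,\xi.\tag{2.2}$$

*Proof* The difference in (2.1) equals $(|\xi|-|\xi'|)^T\Delta(|\xi|+|\xi'|)$. For (2.2), put $r=\xi-Lx$ and note that $\|\Delta\|\|r\|(2\|Lx\|+\|r\|)\le\eta\|x\|^2+K\|r\|^2$. □

We use the polynomial solvability of convex quadratic programs [17], the NP-completeness of Partition and of positive One-in-Three SAT [12], and the following two results.

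**Lemma 2.3** (Bienstock [4]) *Fix $m$. Consider minimizing a quadratic function subject to $m$ quadratic inequalities, one of them strictly convex, and suppose that the problem is feasible. In time polynomial in the input size and $\log(1/\varepsilon)$, one can compute a point that violates each constraint by at most $\varepsilon$ and whose value is at most the optimal value plus $\varepsilon$.*

A *Label Cover* instance is a bipartite multigraph with sides $U,W$, in which all vertices of $U$ have the same positive degree, together with a map $\pi_e:[R_0]\to[R_0]$ for each edge. A labelling $\sigma:U\cup W\to[R_0]$ satisfies $e=(u,w)$ if $\pi_e(\sigma(u))=\sigma(w)$. The *value* is the largest fraction of edges satisfied by a labelling.

**Lemma 2.4** (Label Cover [1,10,25]) *For every $\zeta>0$ there is $R_0$ such that it is NP-hard to distinguish instances of value $1$ from instances of value at most $\zeta$.*

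## 3 Robust solvability of an interval quadratic inequality

This section concerns the system

$$x\in\mathbb R^n,\qquad x^TBx<0\quad\forall B\in\mathcal V,\tag{S}$$

that is, $f(x)<0$. No definiteness is assumed of $B_0$.

**Theorem 3.1** (Approximate robust alternative) *Let $D$ be a diagonal matrix with $D\succeq\Delta$. Then at least one of the following holds:*

(1) *system* (S) *has a solution;*

(2) *$B+\frac2\pi D\succeq0$ for some $B\in\mathcal V$.*

*Proof* [Gaussian estimate.] Two standard jointly Gaussian variables with correlation $s$ satisfy

$$\mathbb E|gg'|=\tfrac2\pi\big(\sqrt{1-s^2}+s\arcsin s\big).$$

This function is even and convex, and takes the values $2/\pi$ at $0$ and $1$ at $1$. It is therefore at most $\frac2\pi+(1-\frac2\pi)|s|$. Let $x$ be a centred Gaussian vector with covariance $X\succeq0$, and put $\sigma_i=\sqrt{X_{ii}}$. Summing over the entries gives

$$\mathbb Ef(x)\le\langle B_0,X\rangle+\sum_{i,j}\Delta_{ij}|X_{ij}|+\tfrac2\pi\,\sigma^T\Delta\sigma.\tag{3.1}$$

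[Dualization.] Suppose that (1) fails, so that $f\ge0$. Since $\sigma^T\Delta\sigma\le\sigma^TD\sigma=\langle D,X\rangle$, inequality (3.1) gives

$$\max_{B\in\mathcal V}\langle B+\tfrac2\pi D,X\rangle\ge0\quad\text{for all }X\succeq0.$$

The minimax theorem on $\mathcal V\times\{X\succeq0:\operatorname{tr}X=1\}$ yields (2). □

**Example 3.1** The constant $2/\pi$ cannot be lowered. Let $L$ be the $2m\times2$ matrix whose $j$th block is $m^{-1/2}$ times the rotation through $\pi j/m$. Then $L^TL=I$. For $y=(\cos\phi,\sin\phi)$,

$$\Theta(Ly)=\frac1m\sum_{j=1}^m\Big|\sin\Big(2\phi+\frac{2\pi j}m\Big)\Big|\longrightarrow\frac2\pi$$

uniformly in $\phi$. Fix $c<2/\pi$, and take $\Phi_\Delta=\Theta$, $D=I$ and $B_0=K(I-LL^T)-cI$. For large $m$, the function $f$ is positive on the non-zero vectors in the range of $L$. By compactness, $f\ge0$ everywhere once $K$ is large, so (S) has no solution. The matrix $X=LL^T$ vanishes at every uncertain position. Hence $\langle B+c'I,X\rangle=2(c'-c)<0$ for all $B\in\mathcal V$ and all $c'<c$.

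We turn to the complexity of (S), beginning with the easy patterns.

**Proposition 3.1** *Fix $s$. If the pattern is a star or has at most $s$ vertices, then in polynomial time one can either find a rational solution of* (S) *or determine that it has no solution.*

*Proof* Absorb the diagonal of $\Delta$ into $B_0$. Write $x=(u,z)$, where $u$ is the coordinate at the centre of the star in the first case, and consists of the coordinates in the pattern in the second. Let $B_{zz}$ and $B_{zu}$ be the corresponding blocks of $B_0$. Since $f(0,z)=z^TB_{zz}z$, we are done unless $B_{zz}\succeq0$.

In the first case, homogeneity lets us put $u=1$. Minimizing $f(1,z)$ is then a convex quadratic program, after variables for the $|z_j|$ are introduced.

In the second case, suppose that a column of $B_{zu}$ lies outside the range of $B_{zz}$. Then $f(u,\cdot)$ is unbounded below for the corresponding unit vector $u$. Otherwise we eliminate $z$ by a Schur complement. The remaining function of $u$ is quadratic on each of the at most $2^s$ facets of the $\ell_1$ unit ball. Among its minimizers on a facet, one lying in a face of least dimension is the unique stationary point on the affine hull of that face. So it suffices to solve a bounded number of linear systems. □

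**Theorem 3.2** (One row and one more entry) *Deciding whether* (S) *has a solution is NP-hard for patterns consisting of a star and one disjoint edge. It is also NP-hard for matchings.*

*Proof* Let $b_1,\dots,b_m$ be positive integers, with maximum $\beta$. Partition asks whether $b^Ty=0$ for some $y\in\{\pm1\}^m$.

[Encoding the signs by one square.] Put $w_j=9^j$, $\bar w=\sum_jw_j$, $s=w^Ty$ and

$$\Lambda(y)=\sum_jw_j^2+2\sum_{i<j}w_iw_j(|y_i+y_j|-1).$$

Then $\Lambda=s^2$ on $\{\pm1\}^m$. For $y\in[-1,1]^m$, let $d_j=1-|y_j|$. We have $1-y_j^2\ge d_j$ and

$$y_iy_j+1-|y_i+y_j|=\min\{(1-y_i)(1-y_j),\,(1+y_i)(1+y_j)\}\le2d_j.$$

Since $\sum_{i<j}w_i<w_j/8$, it follows that

$$\Lambda(y)-s^2\ge\sum_jd_jw_j\Big(w_j-4\sum_{i<j}w_i\Big)\ge\sum_jd_j.$$

Define

$$F_0(y)=\Lambda(y)-\min\{s^2,\bar w^2\}+|b^Ty|/\beta .$$

On the cube, $F_0(y)\ge|b^T\sigma|/\beta$, where $\sigma$ is a vertex nearest to $y$. Also $F_0$ is $5\bar w^2$-Lipschitz on $\mathbb R^m$ for the $\ell_1$ norm. Now put

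$$F(y)=\Lambda(y)+|\bar w^2-s^2|-\bar w^2+\frac{|b^Ty|}{\beta}+3\bar w^2\sum_j\big(|y_j+1|+|y_j-1|-2\big).$$

The last sum is twice the $\ell_1$ distance from $y$ to the cube, and $|\bar w^2-s^2|-\bar w^2\ge-\min\{s^2,\bar w^2\}$. Hence $F(y)\ge F_0(\hat y)$, where $\hat y$ is the projection of $y$ onto the cube. So $F\ge1/\beta$ everywhere if no partition exists, while $F$ vanishes at any partition.

[Homogenization.] Let $x=(t,y)$ and $\gamma=1/(3m\beta)$. The function

$$g(x)=t^2F(y/t)+\gamma(\|y\|^2-2mt^2)$$

extends continuously to $t=0$. It has the form

$$g(x)=q(x)+\sum_kc_k|t||\ell_k(x)|+|\bar wt-s||\bar wt+s|,$$

with $q$ a quadratic form, $\ell_k$ linear forms and $c_k>0$. At a partition $y$ we have $g(1,y)=-\gamma m<0$. If there is no partition, then $g(x)\ge\gamma\|x\|^2$ for all $x$.

[Lifting.] Let the rows of $L$ be the forms $t$, $\ell_k$ and $\bar wt\pm s$. Then $g(x)=q(x)+\Phi_\Delta(Lx)$, where the pattern of $\Delta$ is a star and a disjoint edge. Choose $K$ as in Lemma 2.2 with $\eta=\gamma$. By (2.2), the function

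$$q(x)+K\|\xi-Lx\|^2+\Phi_\Delta(\xi)$$

of $(x,\xi)$ takes a negative value if and only if a partition exists. All its coefficients have polynomial size. Using a separate copy of the row $t$ for each $k$ gives a matching instead. □

For matchings we shall prove a gap version with the best possible constant. Regard a vector $x\in\mathbb R^{V\times[R]}$ as a family of blocks $x^{(i)}\in\mathbb R^R$, $i\in V$. Call $x$ a *selection* if each block has at most one non-zero entry. The sizes of these entries are unrestricted.

The two constructions in the next proof are variants of fortification [19] and smoothing [16]. Soundness against weighted labellings is also central in [9].

**Lemma 3.1** *For every $\eta\in(0,1)$ there is $R$ with the following property. Given a rational matrix $M\succeq0$ indexed by $V\times[R]$, it is NP-hard to distinguish between the cases:*

(a) *some selection $x$ satisfies $\|x\|=1$, $x^TMx=1$ and $\|Mx-x\|\le\eta$;*

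(b) *every selection $z$ satisfies $z^TMz\le\eta^2\|z\|^2$.*

*Proof* Start from Lemma 2.4 with $\zeta=\eta^2/4$. Let $e=(u,w)$ be a uniformly random edge, so that $u$ is uniform on $U$. For $g\in\mathbb R^{U\times[R_0]}$ define

$$(Pg)(w,b)=\mathbb E\Big[\sum_{c:\,\pi_e(c)=b}g(u,c)\,\Big|\,w\Big],\qquad \mathcal N(g)^2=\mathbb E\sum_b(Pg)(w,b)^2.$$

Then $\mathcal N$ is a seminorm. Bounding the sum of squares by the squared $\ell_1$ norm and applying Jensen's inequality gives

$$\mathcal N(g)^2\le\mathbb E\|g^{(u)}\|_1^2.\tag{3.2}$$

If every block of $p$ is a probability vector, then

$$\mathcal N(p)^2\le\mathbb E\max_b(Pp)(w,b)\le\text{the value of the instance}.\tag{3.3}$$

Indeed, the middle term is the expected fraction of satisfied edges when $U$ is labelled at random according to $p$ and each $w$ receives a maximizing label.

[Sampling.] Fix an integer $d\ge4/\eta^2$. Let $V_1=U^d$, with label set $[R_0]^d$ of size $R_1$. For $z\in\mathbb R^{V_1\times[R_0]^d}$ and uniformly random $\mathbf u\in V_1$, put

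$$(\Sigma z)(u,c)=\frac1d\sum_{i=1}^d\mathbb E\Big[\sum_{\mathbf c:\,c_i=c}z(\mathbf u,\mathbf c)\,\Big|\,u_i=u\Big].$$

Define the rational matrix $M_1\succeq0$ by $z^TM_1z=|V_1|\,\mathcal N(\Sigma z)^2$. Write

$$\omega(\mathbf u)=\|z^{(\mathbf u)}\|_1,\qquad m(u)=\frac1d\sum_{i=1}^d\mathbb E[\omega\mid u_i=u].$$

Then $\|(\Sigma z)^{(u)}\|_1\le m(u)$, with equality if $z\ge0$. By (3.2),

$$z^TM_1z\le|V_1|\,\mathbb E\omega^2\le R_1\|z\|^2,$$

so $\|M_1\|\le R_1$.

Suppose that a labelling $\sigma$ satisfies all edges. Let $z$ be the indicator of the labelling $\mathbf u\mapsto(\sigma(u_1),\dots,\sigma(u_d))$. Then $\Sigma z$ is the indicator of $\sigma$ on $U$, and $\mathcal N(\Sigma z)=1$. Thus $x_1=z/\|z\|$ is a unit selection with $x_1^TM_1x_1=1$.

Suppose instead that the value is at most $\zeta$, and let $z$ be a selection. The entries of $M_1$ are non-negative, so in bounding $z^TM_1z$ we may assume $z\ge0$. The functions $\mathbb E[\omega\mid u_i]-\mathbb E\omega$ are the projections of $\omega$ onto $d$ mutually orthogonal subspaces. By the Bessel and Cauchy–Schwarz inequalities,

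$$\mathbb E(m-\mathbb E\omega)^2\le\mathbb E\omega^2/d.$$

Write $(\Sigma z)^{(u)}=m(u)p^{(u)}$ with probability vectors $p^{(u)}$. Then $\Sigma z=(\mathbb E\omega)p+(m-\mathbb E\omega)p$. Applying (3.3) to the first term and (3.2) to the second gives

$$\mathcal N(\Sigma z)\le\big(\sqrt\zeta+d^{-1/2}\big)(\mathbb E\omega^2)^{1/2}\le\eta\,(\mathbb E\omega^2)^{1/2}.$$

For a selection, $|V_1|\,\mathbb E\omega^2=\|z\|^2$. Hence $M_1$ satisfies (b).

[Averaging.] Fix an integer $T\ge R_1^2/\eta^2$, and let

$$M=\frac1T\sum_{j=1}^TI^{\otimes(j-1)}\otimes M_1\otimes I^{\otimes(T-j)}.$$

This positive semidefinite matrix is indexed by $V\times[R]$, with $V=V_1^T$ and $R=R_1^T$. As $d$ and $T$ are constants, it can be computed in polynomial time.

In the satisfiable case, $x=x_1^{\otimes T}$ is a unit selection with $x^TMx=1$. The vector $r=M_1x_1-x_1$ is orthogonal to $x_1$, so $\|r\|\le\|M_1x_1\|\le R_1$. Therefore $Mx-x$ is the average of $T$ mutually orthogonal vectors of norm $\|r\|$, and (a) follows.

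In the other case, let $z$ be a selection. Fix $j$, and fix the vertices and labels in all factors except the $j$th. The resulting slice of $z$ is a selection for $M_1$. Summing over the slices bounds the quadratic form of the $j$th summand by $\eta^2\|z\|^2$. This proves (b). □

**Lemma 3.2** *For every $R$ and $\eta>0$ there is a rational matrix $\Gamma$, with $R$ columns and an even number of rows, such that for all $y\in\mathbb R^R$*

$$\big|\|\Gamma y\|^2-\|y\|^2\big|\le\eta\|y\|^2,\tag{3.4}$$

$$\big(\tfrac2\pi-\eta\big)\|y\|^2-\|y\|_\infty^2\le\Theta(\Gamma y)\le\big(\tfrac2\pi+\eta\big)\|y\|^2.\tag{3.5}$$

*Moreover, $\Theta(\Gamma y)=0$ whenever $y$ has at most one non-zero entry.*

*Proof* Let $g\in\mathbb R^R$ be standard Gaussian, and let $J$ be an independent uniformly random subset of $[R]$. Write $g_J$ for $g$ with the entries outside $J$ set to zero. Then

$$\mathbb E\big[(g_J^Ty)^2+(g_{J^c}^Ty)^2\big]=\|y\|^2,\qquad \mathbb E\,2|g_J^Ty||g_{J^c}^Ty|=\tfrac2\pi\psi(y),$$

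where $\psi(y)=\mathbb E\,2\|y_J\|\|y_{J^c}\|$. If $\|y\|=1$, then $0\le2\|y_J\|\|y_{J^c}\|\le1$. Hence

$$1\ge\psi(y)\ge\mathbb E\,4\|y_J\|^2\|y_{J^c}\|^2=1-\sum_iy_i^4\ge1-\|y\|_\infty^2.$$

Take $m$ independent pairs $(g_J,g_{J^c})$, divided by $\sqrt m$, as consecutive pairs of rows of $\Gamma$. The integrands above are Lipschitz on the unit sphere, with an integrable Lipschitz constant. So the sample averages almost surely converge uniformly there. For some $m$ and some sample, (3.4) and (3.5) therefore hold with $\eta/2$.

Approximate the non-zero entries by rationals. The two rows of each pair still have disjoint supports, which gives the last assertion. □

**Theorem 3.3** (Gap theorem for matchings) *Fix $\varepsilon\in(0,1)$. Given a rational matrix $H\succeq0$ of even order satisfying*

$$\Theta(\xi)\le\big(\tfrac2\pi+\varepsilon\big)\|\xi\|^2+\xi^TH\xi\quad\text{for all }\xi,\tag{3.6}$$

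*it is NP-hard to distinguish between the cases:*

(Y) *some $\xi\ne0$ satisfies $\Theta(\xi)=0$ and $\xi^TH\xi\le\varepsilon\|\xi\|^2$;*

(N) *$\Theta(\xi)\ge(\frac2\pi-\varepsilon)\|\xi\|^2-\xi^TH\xi$ for all $\xi$.*

*Proof* [Construction.] Fix a rational $\eta\in(0,\varepsilon/8]$. Take $M$ from Lemma 3.1 and $\Gamma$ from Lemma 3.2. The matrix $\Gamma$ does not depend on the input. Let $L$ be block diagonal with $|V|$ copies of $\Gamma$. For a vector $\xi$ put

$$x=(L^TL)^{-1}L^T\xi,\qquad r=\xi-Lx,$$

and define $H$ by

$$\xi^TH\xi=(1+1/\eta)\|r\|^2+8\|x-Mx\|^2.$$

Since $\|\xi\|^2=\|Lx\|^2+\|r\|^2$, inequality (3.4) gives $\|x\|^2\le2\|\xi\|^2$ and

$$(1-2\eta)\|\xi\|^2-\|r\|^2\le\|x\|^2\le(1+2\eta)\|\xi\|^2.\tag{3.7}$$

By (2.1),

$$|\Theta(\xi)-\Theta(Lx)|\le2\|r\|\|\xi\|\le\eta\|\xi\|^2+\|r\|^2/\eta.\tag{3.8}$$

Together with (3.5), these give $\Theta(\xi)\le(\frac2\pi+5\eta)\|\xi\|^2+\|r\|^2/\eta$. So (3.6) holds.

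[Case (a).] Let $x$ be the selection given by Lemma 3.1, and put $\xi=Lx$. Then $r=0$, $\Theta(\xi)=0$ and

$$\xi^TH\xi\le8\eta^2\|x\|^2\le\varepsilon\|\xi\|^2.$$

This is (Y).

[Case (b).] Let $\xi$ be arbitrary. Form a selection $z$ by keeping one entry of largest modulus in each block of $x$. Since $M\succeq0$,

$$\|z\|^2=z^T(x-Mx)+z^TMx\le\|z\|\|x-Mx\|+\eta\|z\|(x^TMx)^{1/2}.$$

Also $(x^TMx)^{1/2}\le\|x\|+\|x-Mx\|$. Thus $\|z\|\le\eta\|x\|+2\|x-Mx\|$, and so

$$\|z\|^2\le\eta\|x\|^2+8\|x-Mx\|^2.$$

Summing (3.5) over the blocks, we obtain

$$\Theta(Lx)\ge\big(\tfrac2\pi-2\eta\big)\|x\|^2-8\|x-Mx\|^2.$$

By (3.7) and (3.8), $\Theta(\xi)\ge(\frac2\pi-7\eta)\|\xi\|^2-\xi^TH\xi$. This gives (N). □

## 4 Homogeneous problems with interval data

Throughout this section $a=0$ and $B_0\succ0$. If $A\succeq0$, then $x=0$ is optimal. Otherwise

$$v=\max_{x\ne0}\frac{-x^TAx}{f(x)}>0.$$

**Theorem 4.1** (Classification of patterns) *Fix a rational $\rho>0$ and a pattern class $\mathcal G$. Consider the instances of* (HP) *with level at most $\rho$ and pattern in $\mathcal G$.*

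(i) *Suppose that all but finitely many graphs in $\mathcal G$ are stars. Then, for rational $\lambda\ge0$, one can decide whether $v>\lambda$ in polynomial time. A $(1+\varepsilon)$-solution can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

(ii) *Suppose that $\mathcal G$ contains infinitely many non-stars and has bounded matching number. Then there is an FPTAS. Deciding whether $v>1$ is NP-hard, even when $B_0=I$ and $A\prec0$.*

(iii) *Suppose that $\mathcal G$ has unbounded matching number. For every fixed $\alpha>1+\rho$, an $\alpha$-solution can be computed in polynomial time. For every fixed $\alpha\in[1,1+\rho)$, approximating $v$ within $\alpha$ is NP-hard, even when $A=-I$ and each row has exactly one uncertain entry.*

*Proof* [Polynomial case.] We have $v>\lambda$ exactly when (S) is solvable for the centre $A+\lambda B_0$ and the radius $\lambda\Delta$. A solution, once rescaled, is robust feasible and has gain greater than $\lambda$. Proposition 3.1 and bisection prove (i).

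[Approximation scheme.] Assume $v>0$. Let $J$ be the vertex set of a maximal matching in the pattern. It meets every edge, and $\tau=|J|$ is bounded. We may assume $\tau\ge1$.

For $d\in\mathbb Q^J$, restrict (HP) to the subspace $\{x:x_J\in\mathbb Rd\}$. Writing $x=(td,z)$, we see that every off-diagonal term of $\Phi_\Delta$ is a multiple of $t^2$ or of some $|tz_j|$. (If $d=0$, omit $t$.) The restricted problem thus has a star pattern and level at most $\rho$, so (i) applies to it. It remains to find a short list of vectors $d$ that contains a good one.

Compute a rational $\kappa\in[v_0,2v_0]$, and define

$$\|x\|_*^2=x^T(A+2\kappa B_0)x/\kappa.$$

Since $A+\kappa B_0\succeq0$, we have $\|x\|_*^2\ge x^TB_0x$, and

$$|x^TAx|\le\kappa\|x\|_*^2,\qquad |x^TBx|\le(1+\rho)\|x\|_*^2\quad\forall B\in\mathcal V.$$

An optimal point $\bar x$ satisfies $\|\bar x\|_*^2\le2$. Suppose that $\|x-\bar x\|_*\le\theta\le1$. Then $\|x+\bar x\|_*\le4$. Using $\kappa\le2(1+\rho)v$, we get

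$$-x^TAx\ge\big(1-8(1+\rho)\theta\big)v,\qquad f(x)\le1+4(1+\rho)\theta.$$

For $\varepsilon\le1$ and $\theta=\varepsilon/(48(1+\rho))$, it follows that $-x^TAx/f(x)\ge(1-\varepsilon/4)v$.

The quotient norm $\min\{\|x\|_*:x_J=u\}$ on $\mathbb R^J$ is given by a rational Schur complement. A rational $LDL^T$ factorization provides coordinates in which it lies between the Euclidean norm and twice that norm. A grid of mesh $\theta/\tau$ in these coordinates gives a $\theta$-net of the ball of radius $\sqrt2$, with $O(\tau/\theta)^\tau$ points.

For a net point $d$ nearest to $\bar x_J$, there is $x$ with $x_J=d$ and $\|x-\bar x\|_*\le\theta$. Solve the restricted problem for each net point to relative error $\varepsilon/4$. The best result has gain at least $(1-\varepsilon/2)v\ge v/(1+\varepsilon)$.

[Exact hardness.] In case (ii), the non-stars in $\mathcal G$ have unboundedly many edges and bounded vertex covers. Hence they have unbounded degrees. A non-star with a vertex of degree at least $m+2$ has an edge avoiding that vertex, so it contains a star with $m$ edges and a disjoint edge. All such patterns therefore belong to $\mathcal G$.

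Take an instance of Theorem 3.2, with centre $B'$ and radius $\Delta'$. Choose a rational $c>0$ with $c\|B'\|<1$ and $c\|\Delta'\|\le\rho$, and set

$$A=cB'-I\prec0,\qquad B_0=I,\qquad\Delta=c\Delta'.\tag{4.1}$$

The level is at most $\rho$, and $x^TAx+f(x)=c\,(x^TB'x+\Phi_{\Delta'}(x))$. So $v>1$ exactly when the given system is solvable. This completes (ii).

[Threshold.] The algorithm in (iii) follows from Lemma 2.1 and part (i) applied to the nominal problem. For hardness, note that $\mathcal G$ contains all matchings. Take $H$ from Theorem 3.3 and a rational $\theta\in[\frac2\pi+\varepsilon,\frac2\pi+2\varepsilon]$. Set

$$A=-I,\qquad B_0=I+\frac{1+\rho}\theta H,\qquad\Phi_\Delta=\frac\rho\theta\,\Theta.$$

By (3.6), the level is at most $\rho$. In case (Y), some $\xi\ne0$ has

$$f(\xi)\le\big(1+2(1+\rho)\varepsilon\big)\|\xi\|^2.$$

In case (N), every $\xi$ has

$$f(\xi)\ge(1+\rho-6\rho\varepsilon)\|\xi\|^2.$$

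The ratio between the resulting bounds on $v$ tends to $1+\rho$ as $\varepsilon\to0$. □

**Remark 4.1** In the last construction $v_0\le1$. It is therefore NP-hard to tell whether robustness costs almost nothing or almost the full factor allowed by Lemma 2.1. For $\rho<1$, these instances ask for a point of largest norm in an intersection of concentric ellipsoids.

The proof of Lemma 2.1 uses only the level and the fact that $B_0$ is a scenario. Hence $1+\rho$ is also the threshold for the larger family of uncertainty sets $\{B_0+\sum_{i=1}^k\mu_iB_i:\ |\mu_i|\le1\}$ of level at most $\rho$, with $k$ part of the input.

When the nominal constraint is a Euclidean ball, or any diagonal ellipsoid, the nominal guarantee can be beaten. Consider the semidefinite bound

$$v_1=\max\Big\{-\langle A,X\rangle:\ \langle B_0,X\rangle+\sum_{i,j}\Delta_{ij}|X_{ij}|\le1,\ X\succeq0\Big\}.$$

By the minimax theorem, $v_1$ is the least $\lambda\ge0$ such that $A+\lambda B\succeq0$ for some $B\in\mathcal V$. It is thus the best bound given by a single-scenario certificate of the kind used in [15].

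**Theorem 4.2** (Diagonal nominal matrix) *Fix a rational $\rho>0$, and put $\gamma=1+2\rho/\pi$. Consider* (HP) *with diagonal $B_0$ and level at most $\rho$.*

(i) *For every pattern, $v\le v_1\le\gamma v$. For every fixed $\alpha>\gamma$, a randomized polynomial-time algorithm finds an $\alpha$-solution with probability at least $2/3$.*

(ii) *For every fixed $\alpha\in[1,\gamma)$, approximating $v$ within $\alpha$ is NP-hard, even when $B_0=I$ and the pattern is a matching. Here $A$ is allowed to be indefinite.*

*Proof* [Rounding.] Clearly $v\le v_1$. Let $X$ be feasible for the semidefinite program, and let $x$ be centred Gaussian with covariance $X$. Since $B_0$ is diagonal, the vector $\sigma$ in (3.1) satisfies

$$\sigma^T\Delta\sigma\le\rho\,\sigma^TB_0\sigma=\rho\langle B_0,X\rangle\le\rho.$$

Thus $\mathbb Ef(x)\le\gamma$. Taking expectations in $-x^TAx\le vf(x)$ gives $v_1\le\gamma v$.

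For the algorithm, assume $v>0$ and fix $\varepsilon\in(0,1)$. Compute a feasible $X$ with $w=-\langle A,X\rangle\ge v_1/(1+\varepsilon)$. Put

$$Z=-x^TAx-\frac{(1-\varepsilon)w}\gamma f(x).$$

Then $\mathbb EZ\ge\varepsilon w$ and $Z\le v_0\,x^TB_0x$. Also $\mathbb E(x^TB_0x)^2\le3\langle B_0,X\rangle^2\le3$. The Cauchy–Schwarz inequality and Lemma 2.1 give

$$\Pr(Z>0)\ge\frac{(\varepsilon w)^2}{3v_0^2}\ge\frac{\varepsilon^2}{12(1+\rho)^2}.$$

A sample with $Z>0$, once rescaled, is a $\gamma(1+\varepsilon)/(1-\varepsilon)$-solution. Taking the best of a constant number of samples proves (i).

[Hardness.] Take $H$ from Theorem 3.3 with $\varepsilon<2/\pi$, and set

$$A=\rho H-I,\qquad B_0=I,\qquad\Phi_\Delta=\rho\,\Theta.$$

The level is at most $\rho$. In case (Y), $v\ge1-\rho\varepsilon$. In case (N), since $\gamma-\rho\varepsilon\ge1$,

$$f(\xi)\ge(\gamma-\rho\varepsilon)\|\xi\|^2-\rho\,\xi^TH\xi\ge(\gamma-\rho\varepsilon)(-\xi^TA\xi).$$

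So $v\le1/(\gamma-\rho\varepsilon)$. The ratio of the two bounds tends to $\gamma$ as $\varepsilon\to0$. □

The classification also shows when robust optimality has an efficiently checkable characterization.

**Corollary 4.1** (Recognizing robust solutions) *In the setting of Theorem 4.1, consider deciding whether a given rational robust feasible point is optimal. This takes polynomial time in case* (i). *It is coNP-hard in cases* (ii) *and* (iii), *even when $B_0=I$ and $A\prec0$.*

*Proof* In case (i), compare $v$ with the gain of the point. In the other cases use (4.1), which by Theorem 3.2 is available for matchings too. Append a decoupled variable $x_0$, with objective term $-x_0^2$ and certain constraint term $x_0^2$. The corresponding unit vector has gain $1$. It is optimal exactly when the original instance has $v\le1$. □

A bound on the percentage error of the entries is no substitute for a bound on the level.

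**Corollary 4.2** (Percentage errors) *Fix a rational $\delta>0$. Consider* (HP) *with $A\prec0$, $B_0\succ0$ and $\Delta_{ij}=\delta|(B_0)_{ij}|$, with no bound on the level. Approximating $v$ within any constant factor is NP-hard.*

*Proof* Take $M$ from Lemma 3.1 with $\eta$ rational, and put $A=-M-\eta^2I$. Let $B_0$ be block diagonal with blocks $I+\mathbf 1\mathbf 1^T$. Writing $Q(x)=\sum_{i\in V}\|x^{(i)}\|_1^2$, we have

$$\delta Q(x)\le f(x)\le2(1+\delta)Q(x).$$

In case (a), $v\ge1/(2+2\delta)$. Every $x$ is a convex combination of selections $z$ with $\|z\|^2=Q(x)$. In case (b), convexity therefore gives $x^TMx\le\eta^2Q(x)$, and so $v\le2\eta^2/\delta$. Since $\eta$ is arbitrary, the result follows. □

## 5 Non-homogeneous problems with interval data

We now allow $a\ne0$. The second case of Theorem 4.1 disappears, and large stars become hard.

**Theorem 5.1** *Fix a rational $\rho>0$ and a pattern class $\mathcal G$. Consider the instances of* (QP) *with level at most $\rho$ and pattern in $\mathcal G$.*

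(i) *If $\mathcal G$ is finite, a $(1+\varepsilon)$-solution can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

(ii) *If $\mathcal G$ is infinite, there is no FPTAS unless* P = NP.

(iii) *If $\mathcal G$ has unbounded matching number, every fixed ratio above $1+\rho$ is attainable in polynomial time, and every fixed ratio below it is NP-hard.*

*Proof* [Finite classes.] Fix the signs of the boundedly many variables in the pattern. On the resulting cone, $f$ is a quadratic form. Add the redundant strictly convex constraint $x^TB_0x\le1$, and apply Lemma 2.3 with tolerance $\varepsilon'$.

On a bounded neighbourhood of the nominal ellipsoid, $f$ and the objective have Lipschitz constants of polynomial bit size. After rescaling, the best output over all choices of signs is therefore robust feasible and has gain at least $v-2^p\varepsilon'$, with $p$ polynomial in the input size. Since $v$ is zero or at least $2^{-p}$, for a suitable such $p$, this proves (i).

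Part (iii) follows from (i), Lemma 2.1 and Theorem 4.1(iii).

[Encoding.] An infinite class contains all stars or all matchings. In view of (iii), it suffices to prove (ii) for stars. Positive One-in-Three SAT asks, for a family $\mathcal T$ of triples from $[m]$, whether some $y\in\{\pm1\}^m$ has $y_i+y_j+y_k=-1$ on every triple. Put

$$h(t,y)=\sum_j\big(|y_j+t|+|y_j-t|-2|t|\big)+\sum_{\{i,j,k\}\in\mathcal T}|y_i+y_j+y_k+t|\ \ge0.$$

We claim that an unsatisfiable instance has

$$3|t|h(t,y)+\big|\|y\|^2-mt^2\big|\ge t^2\quad\text{for all }t,y.\tag{5.1}$$

It suffices to take $t=1$. Write $h=h(1,y)$ and $e=|\|y\|^2-m|$, and suppose that $3h+e<1$. The projection $\hat y$ of $y$ onto the cube satisfies $\|y-\hat y\|_1\le h/2$, so $\|y\|^2-\|\hat y\|^2\le3h/2$. A nearest vertex $\sigma$ then has

$$\|y-\sigma\|_1\le h/2+m-\|\hat y\|^2\le2h+e.$$

Hence $|\sigma_i+\sigma_j+\sigma_k+1|\le3h+e<1$ on every triple. These numbers are integers, so $\sigma$ is a solution. This contradiction proves (5.1).

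[Lifting.] Write $|t|h(t,y)=\Phi_{\Delta'}(L(t,y))-2mt^2$, where $\Delta'$ has a star pattern. Let $\eta=1/(1200(m+1))$, take a polynomially bounded $K$ as in Lemma 2.2, and put $r=\xi-L(t,y)$. Then

$$g:=\Phi_{\Delta'}(\xi)-2mt^2+K\|r\|^2+\eta(t^2+\|y\|^2)\ \ge\ |t|h(t,y).$$

Consider the instance in the variables $(t,y,\xi)$ with gain $t+\|y\|^2/(2m)$ and robust constraint

$$f=\tfrac12\big(t^2+\|y\|^2/m+\|r\|^2\big)+cg\le1.$$

Both $\Phi_{\Delta'}(\xi)$ and $2mt^2$ are at most a polynomial multiple of the bracket. We can therefore choose a rational $c\in(0,m^{-2}]$, with $1/c$ polynomially bounded, such that the nominal form is positive definite and the level is at most $\rho$.

[The gap.] If $y$ solves the instance, then $f=1+c/1200$ at $t=1$, $r=0$, and the gain there is $3/2$. Rescaling gives $v\ge\frac32-c/800$.

Now let the instance be unsatisfiable, and let a robust feasible point have gain $\frac32-\delta$. Direct substitution gives

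$$\delta=(1-f)+\tfrac12(t-1)^2+\tfrac12\|r\|^2+cg,$$

and all four terms are non-negative. Suppose that $\delta\le c/400$. Then $|t-1|\le1/(14m)$ and $|t|h(t,y)\le1/400$. Moreover,

$$\big|\|y\|^2-mt^2\big|=m\,|(1-t)(3+t)-2\delta|\le0.3.$$

This contradicts (5.1), because $t\ge13/14$. Hence $v\le\frac32-c/400$.

The two cases differ by an inverse-polynomial relative gap, which an FPTAS would detect. □

**Remark 5.1** We have not determined the best constant ratio for (QP) on infinite classes with bounded matching number. Nor does Theorem 4.2 determine the threshold for diagonal $B_0$ when the objective is required to be concave, or is allowed a linear term.
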